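\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\f}{\varphi}
\newcommand{\p}{\psi}
\newcommand{\e}{\varepsilon}
\newcommand{\sm}{\setminus}
\DeclareMathOperator{\At}{Prop}
\DeclareMathOperator{\lit}{Lit}

\title{Decisions with Gaps and Gluts:\\ A Savage Theorem without Complements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Klein, Majer and Rafiee Rad have axiomatized probabilities over Belnap-Dunn logic (BD) and asked for a decision theory that rests on them. Savage's derivation of probability from preference does not apply to BD, since it needs complements and partitions. We show that both can be dispensed with. An act is a finite bundle of tickets, each of which pays a prize if some formula is supported. Given at least three linearly ordered prizes, lattice versions of Savage's postulates and one further axiom, variety, hold exactly when the agent maximizes expected utility for a non-standard probability that is diffuse and varied. This probability is unique. Variety cannot be dropped, but it is automatic in classical models, and also in BD with infinitely many atoms if strictly weaker formulas are strictly better bets. With only two prizes the same axioms yield a measure that is unique up to scale but that, unlike in the classical case, may be infinite. The results hold over any bounded distributive lattice of events.
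\end{abstract}

\section{Introduction}

An agent whose information is incomplete or contradictory must still act. She may be offered a contract that pays if her sources confirm $\f$, and another that pays if they confirm $\neg\f$. As her sources may be silent or in conflict, it can happen that neither contract pays, or that both do. Her choices among such contracts should reveal something about her degrees of belief, but these will not be classical probabilities.

A candidate for what they are has been put forward by \citet{KMR}. Working in the four-valued logic of \citet{Belnap} and \citet{Dunn}, they axiomatize non-standard probabilities and show them equivalent to four-valued assignments of belief, disbelief, uncertainty and conflict. Later work has added belief functions \citep{BFKMN}, logics for numerical and comparative reasoning \citep{BFKM23,BFKM25} and a treatment of reliability \citep{BCH}. Their paper closes by asking for a decision theory that stands to these probabilities as the traditional theory stands to classical ones.

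Two kinds of foundation might be sought. Dutch book and accuracy arguments extend to non-classical logics \citep{Paris,Williams}, but they start from numerical beliefs and a numerical scale of value. The approach of \citet{deFinetti} and \citet{Savage} starts from comparisons alone and derives the numbers. It is, however, tied to Boolean negation. Savage splices acts along an event and its complement, and measures probabilities by cutting the state space into many disjoint events. In BD, no two formulas exclude each other, apart from a constant $\bot$. One could restore complements by admitting bets that pay when $\f$ is {\it not} supported. But such bets cannot be expressed in the language, and new information can overturn a win. Admitting them also assumes the classical algebra of outcomes that a foundation for non-classical probability ought to explain.

Earlier extensions of Savage's theorem to restricted families of events do not help here. The $\lambda$-systems of \citet{Zhang} and the mosaics of \citet{Kopylov} and \citet{AW} give up closure under intersection but keep complements. \citet{PV} work with Boolean algebras of regular open sets. Cancellation conditions in the style of \citet{KPS} and \citet{Scott} make sense without complements, but they postulate what Savage proves from the sure-thing principle. Closest to our problem is the measure representation of \citet{Segal}. It concerns one particular lattice, the epigraphs of distribution functions, and relies on real coordinates. To our knowledge, no theorem of Savage's type was known for BD or for general distributive lattices.

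The present paper has three goals. The first is to represent comparative probability without complements. We state lattice versions of the axioms of de Finetti and Savage, add an axiom of variety (Section \ref{ax}), and derive a measure that is unique up to scale but possibly infinite (Theorem \ref{comp}, Section \ref{repr}). The second goal is the decision theory itself. For acts with finitely many outcomes, drawn from at least three linearly ordered prizes, our axioms characterize expected utility with respect to a unique diffuse and varied non-standard probability (Theorem \ref{savage}, Section \ref{eu}). No classical proposition, randomizing device or topology on the prizes is assumed. The third goal is to show that neither variety nor the third prize can be omitted (Section \ref{limits}). We end by recovering the two Bayesian updates of \citeauthor{KMR} from conditional preference (Section \ref{cond}).

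Several ideas in the proof are borrowed. Measuring by ratios of covering numbers goes back to \citet{Haar}. The use of a third independent direction to obtain additivity comes from \citet{Debreu}, and the passage from local to global representations from \citet{CW}. That infinite mass can hide at the extremes of an ordered domain was observed by \citet{Wakker93}.

\section{Logical Preliminaries}\label{prelim}

Let $\At$ be a set of atoms and $\lit=\At\cup\{\neg q\mid q\in\At\}$. Formulas are built from atoms and a constant $\top$ by $\neg$ and $\wedge$. We put $\bot=\neg\top$ and define $\vee$ by De Morgan's law. Unlike \citet{KMR}, we allow $\At$ to be infinite, as any theorem of Savage's type must.

\begin{definition}
A {\bf non-standard model} is a triple $\langle\Sigma,v^+,v^-\rangle$ with $\Sigma\neq\emptyset$ and $v^\pm\colon\At\to\mathcal P(\Sigma)$. Positive and negative extensions are given by
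\begin{align*}
|q|^\pm&=v^\pm(q), & |\top|^+&=\Sigma, & |\f\wedge\p|^+&=|\f|^+\cap|\p|^+,\\
|\neg\f|^\pm&=|\f|^\mp, & |\top|^-&=\emptyset, & |\f\wedge\p|^-&=|\f|^-\cup|\p|^-.
\end{align*}
The model is {\bf classical} if $v^-(q)=\Sigma\sm v^+(q)$ for all $q$. It is {\bf canonical} if $\Sigma=\mathcal P(\lit)$, $v^+(q)=\{s\mid q\in s\}$ and $v^-(q)=\{s\mid\neg q\in s\}$.
\end{definition}

Fix a model. We write $|\f|$ for $|\f|^+$, the set of states that {\bf support} $\f$, and $\f\vDash\p$ for $|\f|\subseteq|\p|$. In the canonical model this is first degree entailment. The sets $|\f|$ are called {\bf propositions}. They form a family $L$ that contains $\emptyset$ and $\Sigma$ and is closed under $\cap$ and $\cup$. Probabilities and preferences will depend on $\f$ only through $|\f|$, and we write $\f\equiv\p$ for $|\f|=|\p|$.

Conversely, every such family $L$ comes from a model: take an atom $q_a$ for each $a\in L$, with $v^+(q_a)=a$ and $v^-(q_a)=\emptyset$. Since every bounded distributive lattice is isomorphic to a family of this kind, results about all models are results about all such lattices.

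\begin{definition}
A {\bf non-standard probability} is a real-valued function $p$ on formulas such that
\begin{center}
\begin{tabular}{ll}
(A1) & $p(\bot)=0$ and $p(\top)=1$,\\
(A2) & if $\f\vDash\p$ then $p(\f)\le p(\p)$,\\
(A3) & $p(\f\wedge\p)+p(\f\vee\p)=p(\f)+p(\p)$.
\end{tabular}
\end{center}
It is {\bf diffuse} if for each $\e>0$ there is a chain $\bot=\chi_0\vDash\dots\vDash\chi_n=\top$ with $p(\chi_i)-p(\chi_{i-1})\le\e$ for all $i$. It is {\bf varied} if, whenever $\f'\vDash\f$, $\p'\vDash\p$, $p(\f')<p(\f)$ and $p(\p')<p(\p)$, some $\chi$ satisfies
\[p(\f'\wedge\chi)<p(\f\wedge\chi)\quad\text{and}\quad p(\p'\vee\chi)<p(\p\vee\chi).\]
\end{definition}

Apart from the constants, (A1)-(A3) are the axioms of \citeauthor{KMR}. Their four-valued probability $(b_\f,d_\f,u_\f,c_\f)$ of $\f$ is given by $c_\f=p(\f\wedge\neg\f)$, $b_\f=p(\f)-c_\f$, $d_\f=p(\neg\f)-c_\f$ and $u_\f=1-p(\f\vee\neg\f)$.

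\section{Decision Models}\label{dm}

A ticket $(\f,x)$ entitles its holder to the prize $x$ if $\f$ is supported. An agent who holds finitely many tickets, one of them on $\top$, claims the best prize she is entitled to. This leads to the following notion of an act.

\begin{definition}
A {\bf decision model} is a non-standard model together with a linearly ordered set $O$ of at least two {\bf prizes}. An {\bf act} is a function $f\colon\Sigma\to O$ with finite range such that $\{f\ge x\}$ is a proposition for every $x\in O$.
\end{definition}

Acts are ordered pointwise and closed under pointwise maximum $\vee$ and minimum $\wedge$. We identify prizes with constant acts. Let $f_\chi g$ be the function that equals $f$ on $|\chi|$ and $g$ elsewhere. In general this is not an act. It is one if $f\ge g$, for then
\[\{f_\chi g\ge x\}=(\{f\ge x\}\cap|\chi|)\cup\{g\ge x\}.\]
In particular, for $x>y$ there is a {\bf bet} $x_\f y$ on $\f$. There need be no bet against $\f$.

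\begin{definition}
Let $p$ be a non-standard probability and $w\colon O\to\mathbb R$ a strictly increasing {\bf utility function}. The {\bf expected utility} of an act $f$ with prizes among $x_0<\dots<x_k$ is
\[E_{p,w}(f)=w(x_0)+\sum_{j=1}^k\big(w(x_j)-w(x_{j-1})\big)\,p(f\ge x_j).\]
\end{definition}

By (A1), the value does not depend on the list of prizes chosen. As an example, let $f$ pay $x_b$, $x_d$, $x_u$ or $x_c$ according as $\f$ is true only, false only, neither or both, where $x_b$ and $x_d$ lie between $x_u$ below and $x_c$ above. Then $f$ is an act, and
\[E_{p,w}(f)=b_\f w(x_b)+d_\f w(x_d)+u_\f w(x_u)+c_\f w(x_c).\]

\section{Axioms of Non-standard Preference}\label{ax}

We give two sets of axioms, one for comparing formulas and one for comparing acts. The strict and symmetric parts of $\succeq$ are written $\succ$ and $\sim$.

\subsubsection*{Comparative probability}

\begin{definition}
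A {\bf comparative probability} is a relation $\succeq$ on formulas satisfying:
\begin{center}
\begin{tabular}{lp{7.7cm}l}
(Q1) & $\succeq$ is complete and transitive, and $\top\succ\bot$. & (ordering)\\
(Q2) & If $\f\wedge\chi\equiv\p\wedge\chi$, then $\f\succeq\p$ iff $\f\vee\chi\succeq\p\vee\chi$. & (sure thing)\\
(Q3) & If $\p\vDash\f$ then $\f\succeq\p$. & (monotonicity)\\
(Q4) & If $\f\succ\f\wedge\p$, there is a chain $\f\wedge\p=\p_0\vDash\dots\vDash\p_n=\p$ with $\f\vee\p_{i-1}\succ\p_i$ for all $i$. & (fineness)\\
(Q5) & If $\f\succ\p$, there is $\f'$ with $\f\wedge\p\vDash\f'\vDash\f$ and $\f\succ\f'\succ\p$. & (tightness)
\end{tabular}
\end{center}
It is {\bf varied} if it also satisfies:
\begin{center}
\begin{tabular}{lp{8.6cm}l}
(V) & If $\f'\vDash\f$, $\p'\vDash\p$, $\f\succ\f'$ and $\p\succ\p'$, there is $\chi$ with $\f\wedge\chi\succ\f'\wedge\chi$ and $\p\vee\chi\succ\p'\vee\chi$. & (variety)
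\end{tabular}
\end{center}
It is {\bf regular} if $\f\succ\p$ whenever $\p\vDash\f$ and $\f\nvDash\p$.
\end{definition}

Axiom (Q2) is de Finetti's additivity condition. He requires $\chi$ to be incompatible with $\f$ and $\p$, which would make the axiom empty in the canonical model. We require instead that $\chi$ overlaps both in the same way. In classical models the two versions are equivalent. Axioms (Q4) and (Q5) adapt Savage's conditions of fineness and tightness \citep[see also][]{Wakker81}. The first says that $\p$ can be reached from $\f\wedge\p$ in steps that are each worth less than adding $\f$. The second says that a strict comparison survives some loss.

Variety asks for a formula that may be supported where one improvement matters and may fail to be supported where another does. Any contingent formula that the agent considers unrelated to the four given ones will do. We shall see in Fact \ref{auto} that the axiom is redundant in two central cases.

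\subsubsection*{Preference between acts}

\begin{definition}
A {\bf Savage preference} is a relation $\succeq$ on acts satisfying:
\begin{center}
\begin{tabular}{lp{10cm}}
(P1) & $\succeq$ is complete and transitive.\\
(P2) & If $f\wedge h=g\wedge h$, then $f\succeq g$ iff $f\vee h\succeq g\vee h$.\\
(P3) & If $f\ge g$ then $f\succeq g$.\\
(P4) & If $x>y$ and $x'>y'$, then $x_\f y\succeq x_\p y$ iff $x'_\f y'\succeq x'_\p y'$.\\
(P5) & If $x>y$ then $x\succ y$.\\
(P6a) & If $f\succ f\wedge g$, there are acts $f\wedge g=g_0\le\dots\le g_n=g$ with $f\vee g_{i-1}\succ g_i$ for all $i$.\\
(P6b) & If $f\succ g$, there is an act $f'$ with $f\wedge g\le f'\le f$ and $f\succ f'\succ g$.
\end{tabular}
\end{center}
In (P6a) and (P6b), the new acts are to use only prizes that occur in $f$ or $g$.
\end{definition}

The numbering follows Savage. If $f\wedge h=g\wedge h$, then joining $h$ alters $f$ and $g$ only at states where they agree. So (P2) is a case of his sure-thing principle. By (P4), we may define $\f\succeq\p$ to mean $x_\f y\succeq x_\p y$ for $x>y$. Restricting the other axioms to two prizes shows that this is a comparative probability. A Savage preference is called varied, or regular, if its comparative probability is.

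\section{Correspondence between Formulas and Regions}\label{corr}

Throughout this section, $\succeq$ is a comparative probability, viewed as an order on $L$. By the sure-thing principle, the comparison of two propositions $a$ and $b$ depends only on $a\sm b$ and $b\sm a$. We now set up a calculus for such differences. They are tools for the proof, and the agent is never asked to bet on them.

\begin{definition}
$i)$ A {\bf region} is a set $a\sm b$ with $a,b\in L$. A {\bf base} of a region $X$ is a proposition $m$ with $m\cap X=\emptyset$ and $m\cup X\in L$. Two regions are {\bf parallel}, written $X\parallel Y$, if they are disjoint and have a common base.\\
$ii)$ An {\bf initial part} of $X$ is a set $X\cap c$ with $c\in L$. A {\bf slicing} of $X$ is a sequence $(X_1,\dots,X_n)$ of disjoint, possibly empty sets with union $X$ such that each $X_1\cup\dots\cup X_i$ is an initial part of $X$.
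\end{definition}

The regions $a\sm b$ and $b\sm a$ are parallel, with common base $a\cap b$. Every region is parallel to $\emptyset$. Intersections of two regions are regions, and so are slices and unions of consecutive slices. Slicing the slices of $X$ gives a slicing of $X$, and intersecting the slices with a subregion gives a slicing of that subregion. If $m$ is a base of $X$, then $m\cup(X\cap c)=m\cup((m\cup X)\cap c)$ is a proposition. Finally, a subregion $X'=d\sm c$ of $X$, where we may take $c\subseteq d$, is the middle slice of $(X\cap c,\,X',\,X\sm d)$.

\begin{lemma}\label{par}
$i)$ Subregions of parallel regions are parallel.\\
$ii)$ Finitely many pairwise parallel regions have a common base. Hence the union of some of them is a region that is parallel to each of the others, and its constituents form a slicing in any order.
\end{lemma}

\begin{proof}
$i)$ Let $m$ be a common base of $X$ and $Y$. If $X'=d\sm c\subseteq X$ and $Y'=d'\sm c'\subseteq Y$, with $c\subseteq d$ and $c'\subseteq d'$, then $m\cup(X\cap c)\cup(Y\cap c')$ is a common base of $X'$ and $Y'$.

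$ii)$ If $m'$ and $m''$ are bases of $X$, so is every proposition $m$ with $m'\cap m''\subseteq m\subseteq m'\cup m''$. Indeed, $m$ is disjoint from $X$ and $m\cup X=m\cup((m'\cup X)\cap(m''\cup X))$. Now let $X_1,\dots,X_n$ be pairwise parallel, $n\ge3$. By induction, for $i=1,2,3$ there is a common base $m_i$ of all regions except $X_i$. Each $X_j$ has at least two of the $m_i$ as bases. So $(m_1\cap m_2)\cup(m_1\cap m_3)\cup(m_2\cap m_3)$ is a base of every $X_j$.
\end{proof}

For parallel regions, we write $X\succeq Y$ if $m\cup X\succeq m\cup Y$ for a common base $m$. The choice of base is irrelevant: if $m'$ is another, then by (Q2) both comparisons are equivalent to $m\cup m'\cup X\succeq m\cup m'\cup Y$. Thus
\[a\succeq b\quad\text{iff}\quad a\sm b\succeq b\sm a.\]
By (Q3), $X\succeq\emptyset$ for all regions. We call $X$ {\bf null} if $X\sim\emptyset$.

Regions that are not parallel cannot be compared at all. Moreover, the slices of a region cannot in general be reordered. These are the two obstacles to Savage's argument. What remains of additivity is part $ii)$ of the next lemma, which matches slices in reverse order.

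\begin{lemma}\label{exch}
$i)$ On pairwise parallel regions, $\succeq$ is transitive.\\
$ii)$ Let $X\parallel Y$ have slicings $(X_1,\dots,X_n)$ and $(Y_1,\dots,Y_n)$. If $X_{n+1-i}\succeq Y_i$ for all $i$, then $X\succeq Y$. If one of these comparisons is strict, then $X\succ Y$.\\
$iii)$ Let $X\parallel Y$ and let $X'$ be a subregion of $X$. Then $X'\succeq Y$ implies $X\succeq Y$, and $Y\succeq X$ implies $Y\succeq X'$. The same holds for $\succ$.
\end{lemma}

\begin{proof}
Part $i)$ follows by using a common base. For $ii)$, let $m$ be a common base of $X$ and $Y$, and consider the propositions
\[a_i=m\cup X_1\cup\dots\cup X_{n-i}\cup Y_1\cup\dots\cup Y_i.\]
We have $a_{i-1}\sm a_i=X_{n+1-i}$ and $a_i\sm a_{i-1}=Y_i$. Hence $m\cup X=a_0\succeq\dots\succeq a_n=m\cup Y$. For $iii)$, apply $ii)$ to a slicing of $X$ with middle slice $X'$ and to $(\emptyset,Y,\emptyset)$. This gives the first implication for $\succeq$ and $\succ$. The second follows by contraposition.
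\end{proof}

In particular, subregions of null regions are null, and every slicing of a non-null region has a non-null slice. Applying (Q4) and (Q5) to propositions of the form $m\cup X$ yields:
\begin{center}
\begin{tabular}{lp{10.3cm}}
(F) & If $X\parallel U$ and $U$ is non-null, then $X$ has a slicing all of whose slices are $\prec U$.\\
(T) & If $X\parallel Y$ and $X\succ Y$, then $X$ has an initial part $X'\succ Y$ such that $X\sm X'$ is non-null.
\end{tabular}
\end{center}
Likewise, (V) is equivalent to:
\begin{center}
\begin{tabular}{lp{10.3cm}}
(V$'$) & For all non-null regions $X$ and $Y$ there is $c\in L$ such that $X\cap c$ and $Y\sm c$ are non-null.
\end{tabular}
\end{center}

\begin{fact}\label{auto}
A comparative probability is varied if $i)$ the model is classical, or $ii)$ the model is canonical, $\At$ is infinite and $\succeq$ is regular.
\end{fact}

\begin{proof}
$i)$ Here all regions are propositions. If $X\sm Y$ is non-null, take $c=X\sm Y$. Otherwise $X\cap Y\succ\emptyset$, and (T) splits $X\cap Y$ into two non-null parts. Let $c$ be one of them. $ii)$ Here all non-empty regions are non-null. Take $c=|q|$ for an atom $q$ that does not occur in the formulas defining $X$ and $Y$.
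\end{proof}

We call a subregion of $W$ {\bf thin in} $W$ if it is parallel to a non-null subregion of $W$. A region is {\bf thin} if it is thin in $\Sigma$. Subregions of thin regions are thin.

\begin{lemma}\label{var}
Let $\succeq$ be varied.\\
$i)$ Any non-null regions $X_1,\dots,X_n$, not necessarily distinct, have non-null subregions $X_i'\subseteq X_i$ that are pairwise parallel.\\
$ii)$ For any non-null regions $X_1,\dots,X_n$ there is a thin region $D$ such that all $D\cap X_i$ are non-null.\\
$iii)$ Let $d,d'\in L$, and let $A\subseteq d$ and $B\subseteq\Sigma\sm d'$ be non-null regions. Then every region $X\subseteq d'\sm d$ has a slicing into two slices, each parallel to a non-null subregion of $A$ or of $B$. This applies in particular if $(A,X,B)$ is a slicing with $A$ and $B$ non-null.
\end{lemma}

\begin{proof}
$i)$ Using (V$'$) twice, choose $c$ with $X_1\cap c$ and $X_2\sm c$ non-null, and then $d$ with $(X_2\sm c)\cap d$ and $(X_1\cap c)\sm d$ non-null. The last two regions lie in $d\sm c$ and $c\sm d$, so they are parallel. Repeat this for each pair of indices. By Lemma \ref{par}, further shrinking preserves parallelism.

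$ii)$ Apply $i)$ to $X_1,\dots,X_n,\Sigma$ and let $D=X_1'\cup\dots\cup X_n'$.

$iii)$ Choose $c$ with $B\cap c$ and $A\sm c$ non-null. Then $X\cap c\subseteq c\sm d$ is parallel to $A\sm c\subseteq d\sm c$, and $X\sm c\subseteq d'\sm c$ is parallel to $B\cap c\subseteq c\sm d'$.
\end{proof}

\section{A Representation Result}\label{repr}

As the measure we derive may be infinite, we define it on regions.

\begin{definition}
A {\bf content} on a region $W$ is a function $\mu$ from the subregions of $W$ to $[0,\infty]$ with $\mu(\emptyset)=0$ and $\mu(X)=\mu(X\cap c)+\mu(X\sm c)$ for all $c\in L$. It {\bf represents} $\succeq$ if for all parallel $X,Y\subseteq W$,
\[X\succeq Y\quad\text{iff}\quad\mu(X)\ge\mu(Y).\]
It is {\bf diffuse} if for all regions $X\subseteq W$, all $\e>0$ and all $r<\mu(X)$, there is a slicing of $X$ in which the slices of content at most $\e$ have total content greater than $r$.
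\end{definition}

Contents are additive over slicings, and hence monotone. A representing content vanishes exactly on the null regions. For $\mu(X)<\infty$, diffuseness simply says that $X$ has slicings in which all slices are arbitrarily small.

Finite contents are familiar objects. Let $V\colon L\to\mathbb R$ satisfy (A2) and (A3). If $m$ and $m'$ are bases of $X$, then (A3) gives
\[V(m\cup X)-V(m)=V(m\cup m'\cup X)-V(m\cup m')=V(m'\cup X)-V(m').\]
So $\mu(a\sm b)=V(a)-V(a\cap b)$ is a well-defined finite content on $\Sigma$. It represents $\succeq$ exactly if $a\succeq b$ is equivalent to $V(a)\ge V(b)$. Conversely, a finite content on $\Sigma$ satisfies (A2) and (A3) on $L$. Thus non-standard probabilities correspond to contents with $\mu(\Sigma)=1$, and the two notions of diffuseness agree.

\begin{theorem}\label{comp}
In any non-standard model, a varied comparative probability is represented by a diffuse content $\mu$ on $\Sigma$. This content is unique up to a positive factor, and it is finite on thin regions.

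Suppose in addition that there are $\f,\p\succ\bot$ with $\f\wedge\p\sim\bot$, and $\f',\p'\prec\top$ with $\f'\vee\p'\sim\top$. Then $\mu(\Sigma)<\infty$, so that $\succeq$ is represented by exactly one diffuse non-standard probability.
\end{theorem}

In a classical model, both variety and the additional hypothesis hold automatically. For the latter, use (Q5) to find $\f$ with $\top\succ\f\succ\bot$, and pair it with $\neg\f$.

We first prove uniqueness, then construct a content on each thin region, and finally glue these contents together. For the rest of the section, $\succeq$ is a varied comparative probability.

\begin{lemma}\label{uniq}
Let $\mu$ and $\mu'$ be representing contents on a non-null region $W$, and let $\mu$ be diffuse. Then both are finite on regions thin in $W$, and there is a real $t>0$ with $\mu'=t\mu$ on all such regions. If $\mu'$ is diffuse as well, then $\mu'=t\mu$ on all subregions of $W$.
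\end{lemma}

\begin{proof}
Let $X,Y\subseteq W$ be parallel and non-null. By (F), $X$ has a slicing whose slices have content strictly below that of $Y$, and hence finite content. This proves finiteness, for both $\mu$ and $\mu'$.

Let $r,s$ be positive integers with $\mu(X)/r>\mu(Y)/s$, and pick $\theta$ strictly between these numbers. By grouping the slices of sufficiently fine slicings, we can slice $X$ into $r$ slices with $\mu>\theta$, and $Y$ into $s$ slices with $\mu<\theta$. Every slice of $X$ is then $\succ$ every slice of $Y$, so $\mu'(X)/r>\mu'(Y)/s$. It follows that $\mu'(X)/\mu'(Y)\ge\mu(X)/\mu(Y)$. Exchanging $X$ and $Y$ gives equality.

So the ratio $t(X)=\mu'(X)/\mu(X)$ is the same for any two parallel non-null regions. If $X\parallel Y$ are such regions and $X'\subseteq X$ is non-null, then $t(X')=t(Y)=t(X)$. By Lemma \ref{var}$(i)$, the ratio therefore has one value $t$ on all non-null regions thin in $W$.

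For the last claim, it suffices to show that a diffuse representing content $\mu$ satisfies
\begin{equation}\label{inner}
\mu(X)=\sup\Big\{\sum_{i\colon X_i\text{ thin in }W}\mu(X_i)\ \Big|\ (X_1,\dots,X_n)\text{ a slicing of }X\Big\}.
\end{equation}
Diffuseness reduces this to the case $0<\mu(X)<\infty$. Take a slicing with all contents at most $\e<\mu(X)$. Let $A$ be the union of the slices up to and including the first non-null one, and $B$ the union of the slices from the last non-null one onwards. This gives a slicing $(A,X',B)$ with $\mu(X')\ge\mu(X)-2\e$. By Lemma \ref{var}$(iii)$, $X'$ consists of two slices that are thin in $W$.
\end{proof}

\begin{lemma}\label{local}
Every non-null thin region $W$ carries a finite diffuse representing content.
\end{lemma}

\begin{proof}
By Lemma \ref{var}$(i)$, there are non-null regions $Y$ and $Z$ such that $W,Y,Z$ are pairwise parallel. We use $Y$ as a ruler and $Z$ as a supply of units. Let $\mathcal R$ be the set of regions contained in $W$ or in $Y$. A {\it unit} is a non-null subregion of $Z$. For a unit $U$ and $X\in\mathcal R$, let $N_U(X)$ be the least $n\ge1$ such that $X$ has a slicing into $n$ slices, all $\preceq U$. This number exists by (F), and it does not increase when $U$ is enlarged. Call $U$ {\it good} for $X$ if $X$ has a slicing in which at least $N_U(X)-1$ slices are $\succ U$.

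\medskip\noindent
{\it Step 1. Let $X,X'\in\mathcal R$ be parallel, with $X\preceq X'$. If $X$ has a slicing in which $n$ slices are $\succ U$, then $n<N_U(X')$.}

Suppose $n\ge N=N_U(X')$. Merging neighbouring slices, we obtain a slicing of $X$ into exactly $N$ slices, all $\succ U$. Slice $X'$ into $N$ slices, all $\preceq U$. A slice of $X$, a slice of $X'$ and $U$ are pairwise parallel. By transitivity, every slice of $X$ is $\succ$ every slice of $X'$. Lemma \ref{exch}$(ii)$ gives $X\succ X'$, a contradiction.

\medskip\noindent
{\it Step 2. For every finite non-empty $\mathcal F\subseteq\mathcal R$, every unit $Z'$ contains a unit that is good for all members of $\mathcal F$.}

Choose parallel units $S_0,Z''\subseteq Z'$ and let $r=\sum_{X\in\mathcal F}N_{S_0}(X)$. Then choose pairwise parallel units $S_1,\dots,S_r\subseteq Z''$ and put $U_j=S_0\cup\dots\cup S_j$. These are units by Lemma \ref{par}. The $r+1$ sums $\sum_{X\in\mathcal F}N_{U_j}(X)$ lie in $\{1,\dots,r\}$, and each summand is non-increasing in $j$. So for some $j<r$, the units $U=U_j$ and $S=S_{j+1}$ satisfy
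\[N_U(X)=N_{U\cup S}(X)\quad\text{for all }X\in\mathcal F.\]

Given $X\in\mathcal F$, use (F) to slice it into slices $\prec S$. Collect consecutive slices into blocks, closing a block as soon as it is $\succ U$. This produces $n$ closed blocks and a possibly empty remainder $\preceq U$. A closed block has a slicing $(B,C)$ with $B\preceq U$ and $C\prec S$. Since $U\parallel S$, the pair $(S,U)$ is a slicing of $U\cup S$. By Lemma \ref{exch}$(ii)$, the block is $\prec U\cup S$. Hence $N_U(X)=N_{U\cup S}(X)\le n+1$, so $U$ is good for $X$.

\medskip\noindent
{\it Step 3. Passing to a limit.}

By (F), $W$ has a non-null subregion $T\prec Y$. By (V$'$), every non-null region splits into two non-null slices. So for each $k$ there is a slicing $(T_1,\dots,T_k)$ of $T$ into non-null slices, and in particular $\mathcal R$ is infinite. Applying (F) $k$ times, we find a unit $Z'$ with $Z'\prec T_i$ for all $i$. By Step 1, every unit $U\subseteq Z'$ has $N_U(Y)>k$.

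For each finite non-empty $\mathcal F\subseteq\mathcal R$ we can therefore choose, by Step 2, a unit $U$ that is good for all members of $\mathcal F$ and has $N_U(Y)>|\mathcal F|$. The functions $X\mapsto N_U(X)/N_U(Y)$, indexed by $\mathcal F$ under inclusion, form a net in the compact space $[0,\infty]^{\mathcal R}$. Let $\nu$ be the limit of a convergent subnet. Then $\nu(Y)=1$ and $\nu(\emptyset)=0$. Moreover, for every slicing $(X_1,\dots,X_n)$ of $X\in\mathcal R$,
\begin{align}
\nu(X)&\le\sum_i\nu(X_i),\label{sub}\\
\sum_i\nu(X_i)&\le\nu(X')\qquad\text{if }X'\in\mathcal R,\ X\parallel X'\text{ and }X\preceq X'.\label{sup}
\end{align}
Inequality (\ref{sub}) holds for each $N_U$, by concatenating slicings. For (\ref{sup}), let $U$ be good for all $X_i$. Then $X$ has a slicing with at least $\sum_i(N_U(X_i)-1)$ slices $\succ U$. Step 1 gives $\sum_iN_U(X_i)<N_U(X')+n$, and the term $n$ vanishes in the limit.

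By (\ref{sup}), the slices $T_1,\dots,T_k$ above have $\sum_i\nu(T_i)\le1$, so one of them has $\nu(T_i)\le1/k$. Slice $Y$ into slices $\prec T_i$. By (\ref{sup}) again, each of these has $\nu\le1/k$. Thus {\it $Y$ has slicings in which $\nu$ is arbitrarily small on all slices}.

\medskip\noindent
{\it Step 4. If $X\subseteq W$ and $X\preceq Y$, then $\nu(X)=\sum_i\nu(X_i)\le1$ for every slicing of $X$.}

Take a slicing of $Y$ with $\nu\le\e$ on all slices, and let $Y^j$ be the union of its first $j$ slices. Let $j\ge1$ be least with $X\preceq Y^j$. Then $Y^{j-1}\preceq X$. By (\ref{sup}), (\ref{sub}) and (\ref{sup}) in turn,
\[\sum_i\nu(X_i)\le\nu(Y^j)\le\nu(Y^{j-1})+\e\le\nu(X)+\e.\]
Together with (\ref{sub}), this proves the equality. The bound is (\ref{sup}) with $X'=Y$.

\medskip\noindent
{\it Step 5. The content.}

Fix a slicing $(W_1,\dots,W_n)$ of $W$ into slices $\prec Y$, and put $\mu(X)=\sum_i\nu(X\cap W_i)$ for regions $X\subseteq W$. By Step 4, $\mu$ is a finite content. By (\ref{sub}), $\nu\le\mu$ on subregions of $W$. By (\ref{sup}),
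\begin{equation}\label{key}
\mu(X)\le\nu(X')\qquad\text{if }X\subseteq W,\ X'\in\mathcal R,\ X\parallel X'\text{ and }X\preceq X'.
\end{equation}
So for parallel $X,X'\subseteq W$, the comparison $X\preceq X'$ implies $\mu(X)\le\mu(X')$.

If $X\subseteq W$ is non-null, slice $Y$ into $k$ slices $\prec X$. Then $1=\nu(Y)\le k\nu(X)\le k\mu(X)$, so $\mu(X)>0$. Now let $X\succ X'$. By (T), $X$ has an initial part $X^-\succ X'$ with $X\sm X^-$ non-null. Hence $\mu(X)>\mu(X^-)\ge\mu(X')$, and $\mu$ represents $\succeq$.

Finally, by Step 3, $Y$ has a non-null subregion $Y'$ with $\nu(Y')\le\e$. Slice $W$ into slices $\prec Y'$. By (\ref{key}), each has content at most $\e$. So $\mu$ is diffuse.
\end{proof}

\begin{proof}[Proof of Theorem \ref{comp}]
Call a finite diffuse representing content on a non-null thin region a {\it gauge}. By Lemmas \ref{uniq} and \ref{local}, each such region carries a gauge, unique up to a factor. The restriction of a gauge to a non-null subregion is a gauge.

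\medskip\noindent
{\it Gluing.} Say that two gauges {\it meet} if their domains have non-null intersection and they agree on its subregions. Fix one gauge $\mu_0$, and call a gauge {\it reachable} if it is connected to $\mu_0$ by a finite sequence in which consecutive gauges meet.

Every non-null thin region $W$ carries a reachable gauge. Indeed, by Lemma \ref{var}$(ii)$, some thin $D$ has non-null intersection with $W$ and with the domain of $\mu_0$. Scale a gauge on $D$ so that it meets $\mu_0$, and scale a gauge on $W$ so that it meets the one on $D$.

Next, any two reachable gauges agree where both are defined. To see this, connect them by gauges $\mu_1,\dots,\mu_n$ with domains $W_1,\dots,W_n$, such that consecutive ones meet. If $W_1\cap W_n$ is null, both vanish there. Otherwise, Lemma \ref{var}$(ii)$ gives a single thin region $D$ that has non-null intersection with $W_1\cap W_n$ and with every $W_i\cap W_{i+1}$. Let $\kappa$ be a gauge on $D$. By Lemma \ref{uniq}, $\mu_i=t_i\kappa$ on $D\cap W_i$. Evaluating at $D\cap W_i\cap W_{i+1}$ shows that $t_i=t_{i+1}$. So $\mu_1$ and $\mu_n$ agree on the non-null region $D\cap W_1\cap W_n$. As they are proportional on $W_1\cap W_n$, they agree there as well.

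The reachable gauges thus define one function $\mu$ on all thin regions, with value $0$ on the null ones. Extend $\mu$ to all regions by formula (\ref{inner}) with $W=\Sigma$. This leaves the values of thin regions unchanged. Concatenating slicings gives $\mu(X)\ge\mu(X\cap c)+\mu(X\sm c)$, and cutting each slice of $X$ by $c$ gives the reverse inequality. So $\mu$ is a content. It is diffuse because gauges are. It vanishes on null regions. It is positive on non-null regions, since these contain non-null thin regions.

\medskip\noindent
{\it Representation.} Let $X\parallel Y$. If one of them is null, the last two remarks show that $\mu$ compares them correctly. So let both be non-null. Then both are thin and have finite content, but their union need not be thin. We claim that $\mu(X)>\mu(Y)$ implies $X\succ Y$.

By diffuseness, $X$ has a slicing $(X_1,X',X_4)$ with $X_1$ and $X_4$ non-null and $\mu(X')>\mu(Y)$. Split $Y$ into two non-null slices. Slice the first into slices $\prec X_4$, and let $Y_1$ be their union up to and including the first non-null one. Slice the second into slices $\prec X_1$, and let $Y_4$ be their union from the last non-null one onwards. By Lemma \ref{exch}$(ii)$, with null slices matched against empty ones, we have
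\[X_4\succ Y_1\quad\text{and}\quad X_1\succ Y_4.\]
Lemma \ref{var}$(iii)$ completes this to a slicing $(Y_1,Y_2,Y_3,Y_4)$ of $Y$ in which $Y_2$ and $Y_3$ are each parallel to a non-null subregion of $Y$. These subregions are also parallel to $X$. By Lemma \ref{par}, $X\cup Y_2$ and $X\cup Y_3$ are therefore thin, so $\mu$ represents $\succeq$ on each of them. As $\mu(X')>\mu(Y_2)+\mu(Y_3)$, we can slice $X'$ as $(X_2,X_3)$ with $\mu(X_3)>\mu(Y_2)$ and $\mu(X_2)>\mu(Y_3)$. Then
\[X_3\succ Y_2\quad\text{and}\quad X_2\succ Y_3.\]
Lemma \ref{exch}$(ii)$ now gives $X\succ Y$, as claimed.

By contraposition, $X\succeq Y$ implies $\mu(X)\ge\mu(Y)$. If $X\succ Y$, then (T) gives an initial part $X^-\succ Y$ with $X\sm X^-$ non-null, so that $\mu(X)>\mu(X^-)\ge\mu(Y)$. Hence $\mu$ represents $\succeq$. Uniqueness is Lemma \ref{uniq} with $W=\Sigma$.

\medskip\noindent
{\it Finiteness.} Under the additional hypothesis, let $a,b,a',b'$ be the extensions of $\f,\p,\f',\p'$. As $a\cap b$ is null, $a\sm b$ and $b\sm a$ are non-null, and hence thin. So $\mu(a)<\infty$. Dually, $\mu(\Sigma\sm a')=\mu(b'\sm a')<\infty$. By Lemma \ref{var}$(iii)$ with $A=a$ and $B=\Sigma\sm a'$, the region $a'\sm a$ consists of two thin slices. Therefore $\mu(\Sigma)\le\mu(a)+\mu(a'\sm a)+\mu(\Sigma\sm a')<\infty$.
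\end{proof}

\section{Expected Utility}\label{eu}

We now come to the main result. A third prize allows the agent to compare a bet with a sure intermediate outcome. This comparison forces the content to be finite, even if no two non-null formulas exclude each other.

\begin{theorem}\label{savage}
Consider a decision model with at least three prizes. A relation $\succeq$ on acts is a varied Savage preference if and only if there are a diffuse, varied non-standard probability $p$ and a strictly increasing $w\colon O\to\mathbb R$ such that for all acts $f$ and $g$,
\[f\succeq g\quad\text{iff}\quad E_{p,w}(f)\ge E_{p,w}(g).\]
In this case $p$ is unique among all non-standard probabilities, and $w$ is unique up to a positive affine transformation.
\end{theorem}

For BD itself and regular preferences, variety is not needed, and we recover a probabilistic model in the style of \citeauthor{KMR}. We give $\mathcal P(\lit)$ the product topology.

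\begin{corollary}\label{can}
Consider the canonical model over countably infinitely many atoms, with at least three prizes. The regular Savage preferences are exactly the expected utility orders with $p(\f)=\mu(|\f|)$, where $\mu$ is a Borel probability measure on $\mathcal P(\lit)$ with full support and without point masses. The preference determines $\mu$ uniquely.
\end{corollary}

Under such a measure, every formula not equivalent to $\top$ or $\bot$ has a gap and a glut of positive probability. So the agent has no classical proposition to calibrate her beliefs against, and yet her preferences fix all four-valued probabilities.

\begin{proof}[Proof of Theorem \ref{savage}]
Suppose first that $\succeq$ is given by $E=E_{p,w}$. By (A2) and (A3), $E$ is monotone and satisfies $E(f\vee h)+E(f\wedge h)=E(f)+E(h)$. This yields (P1)-(P3). Axioms (P4) and (P5) are immediate, and (V) holds because $p$ is varied.

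If $h\le f$ and $(\chi_i)$ is a sufficiently fine chain from $\bot$ to $\top$, the acts $f_{\chi_i}h$ lead from $h$ to $f$ in arbitrarily small steps of $E$. Taking $h=f\wedge g$ gives (P6b). For (P6a), put $g_i=g_{\chi_i}(f\wedge g)$. Since $f\wedge g_{i-1}=f\wedge g$, the difference $E(f\vee g_{i-1})-E(g_{i-1})$ equals the positive constant $E(f)-E(f\wedge g)$. For a fine chain, this exceeds $E(g_i)-E(g_{i-1})$.

Conversely, let $\succeq$ be a varied Savage preference, and let $\mu$ be the content that Theorem \ref{comp} provides for its comparative probability. Fix a set $K$ of prizes $x_0<\dots<x_k$ with $k\ge2$. Identify each act $f$ that has prizes in $K$ with the set
\[\tilde f=\{(s,j)\in\Sigma\times\{1,\dots,k\}\mid f(s)\ge x_j\}.\]
These sets form a family $L_K$ that is closed under $\cap$ and $\cup$ and contains the empty and the full set. By Section \ref{prelim}, all our results apply to $L_K$. The preference satisfies (Q1)-(Q5) on $L_K$, by (P1)-(P3), (P5), (P6a) and (P6b).

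Consider bets with the prizes $x_j$ and $x_{j-1}$. They show that $X\times\{j\}$ is a region of $L_K$ for each region $X$ of $L$. They also show that $X\parallel Y$ implies $X\times\{j\}\parallel Y\times\{j\}$, and by (P4) both pairs compare alike. Every region $R$ of $L_K$ is sliced by the constant acts into regions $R_j\times\{j\}$. If $R$ and $R'$ are non-null, then so are some $R_i$ and $R'_j$. Choose $c\in L$ with $R_i\cap c$ and $R'_j\sm c$ non-null. Then $c\times\{1,\dots,k\}$ belongs to $L_K$ and witnesses (V$'$) for $R$ and $R'$.

By Theorem \ref{comp}, a diffuse content $\lambda$ represents the preference on $L_K$. For each $j$, the map $X\mapsto\lambda(X\times\{j\})$ is a diffuse content that represents the comparative probability on $L$. By uniqueness,
\[\lambda(X\times\{j\})=t_j\,\mu(X)\quad\text{for some real }t_j>0.\]

By (Q5), there is a proposition $a=|\f|$ such that $a$ and $\Sigma\sm a$ are non-null. Let $f$ be the bet $(x_2)_\f x_0$ and let $g$ be the constant $x_1$. Then
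\begin{equation}\label{third}
\tilde f\sm\tilde g=a\times\{2\}\quad\text{and}\quad\tilde g\sm\tilde f=(\Sigma\sm a)\times\{1\}.
\end{equation}
These regions are parallel and non-null. So both are thin and have finite content, and hence $\mu(\Sigma)=\mu(a)+\mu(\Sigma\sm a)<\infty$.

Rescale $\mu$, and the $t_j$ with it, so that $\mu(\Sigma)=1$. Then $p(\f)=\mu(|\f|)$ is a diffuse non-standard probability. It is varied by (V), and it does not depend on $K$. The content $\lambda$ is finite as well, so acts with prizes in $K$ are ordered by
\[\lambda(\tilde f)=\sum_{j=1}^kt_j\,p(f\ge x_j).\]
This is expected utility for $w_K(x_j)=t_1+\dots+t_j$.

For uniqueness, let $E_{p',w'}$ represent the preference on the same acts. It induces a finite representing content $\lambda'$ for $L_K$. By Lemma \ref{uniq}, $\lambda'$ is a fixed multiple of $\lambda$ on thin regions, in particular on those in (\ref{third}). So there are constants $\alpha,\beta$ with
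\[p'(a)=\alpha\,p(a)\quad\text{and}\quad1-p'(a)=\beta\,(1-p(a))\qquad\text{whenever }0<p(a)<1.\]
As $p$ takes more than one value in $(0,1)$, adding these equations gives $\alpha=\beta=1$. If $p(a)$ is $0$ or $1$, then $a\sim\emptyset$ or $a\sim\Sigma$, so again $p'(a)=p(a)$. Thus $p'=p$. Hence $\lambda'$ is diffuse, and by Lemma \ref{uniq} it is a multiple of $\lambda$ everywhere. Evaluating at constant acts shows that $w'$ is a positive affine transform of $w_K$.

Finally, fix two prizes $y<y'$, consider only sets $K$ that contain them, and normalize $w_K(y)=0$ and $w_K(y')=1$. By uniqueness, $w_{K'}$ extends $w_K$ whenever $K\subseteq K'$. The union of the $w_K$ is the required $w$, since any two acts have their prizes in one such $K$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{can}]
Let $F$ be a finite set of literals. For $\sigma\subseteq F$, the cell $\{s\mid s\cap F=\sigma\}$ is the region $|\bigwedge\sigma|\sm|\bigvee(F\sm\sigma)|$. Listed by decreasing size of $\sigma$, the cells form a slicing of $\Sigma$. The content of a non-standard probability $p$ therefore defines a consistent family of distributions on the sets $\mathcal P(F)$. By Kolmogorov's extension theorem, there is exactly one Borel probability measure $\mu$ with $p(\f)=\mu(|\f|)$ for all $\f$.

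If $p$ is diffuse, every state lies in slices of arbitrarily small measure, so $\mu$ has no point masses. Conversely, if there are no point masses, then by compactness all cells are small for large $F$, so $p$ is diffuse. Regularity says that all non-empty regions have positive measure, which is equivalent to full support. In that case the argument for Fact \ref{auto}$(ii)$ yields variety. The claim now follows from Theorem \ref{savage}.
\end{proof}

Diffuseness and variety place no restriction on beliefs about finitely many atoms. Any probability measure on a finite canonical model can be extended by infinitely many new atoms whose literals are supported independently, each with probability $1/2$. The extension is diffuse, and fresh atoms witness that it is varied.

\section{Limits of the Representation}\label{limits}

Savage's theorem needs neither a third prize nor an axiom of variety. Both are needed here.

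\begin{proposition}\label{two}
In the canonical model over countably infinitely many atoms, there is a regular, and hence varied, comparative probability that no non-standard probability represents. So Theorem \ref{savage} fails for two prizes.
\end{proposition}

\begin{proof}
Let $\mu_k$ be the product measure under which each literal is supported with probability $\theta_k=1-2^{-k}$, and let $\mu=\sum_{k\ge1}\mu_k$. A non-empty proposition $a$ contains the extension of a conjunction of $n$ literals, for some $n$. So $\mu(\Sigma\sm a)\le n$. Order the propositions by $V(a)=-\mu(\Sigma\sm a)$, which is finite except that $V(\emptyset)=-\infty$.

Axioms (Q1) and (Q3) and regularity are clear. All non-empty propositions contain the state $\lit$, so they are closed under $\cap$ and $\cup$, and $V$ satisfies (A3) on them. This gives (Q2) when its three propositions are non-empty. If one of them is empty, the hypothesis of (Q2) forces $\chi\equiv\bot$ or $\f\equiv\p$, and the axiom is trivial. For non-empty $a$ and $b$, the measure $\mu$ is finite and without point masses on $\Sigma\sm(a\cap b)$. Slicing by small cells, as in the proof of Corollary \ref{can}, then gives (Q4) and (Q5). In the remaining case $\p\equiv\bot$, (Q4) is trivial, and (Q5) holds with $\f'=\f\wedge q$ for a fresh atom $q$.

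The order is represented by the content $\mu$. If a non-standard probability represented it too, then by Theorem \ref{comp} and Lemma \ref{uniq} its content would be a positive multiple of $\mu$ on thin regions. But for distinct atoms $q_i$, the region $|q_0|\sm|q_1\wedge\dots\wedge q_n|$ is thin, and its measure $\sum_k\theta_k(1-\theta_k^n)$ tends to infinity with $n$.
\end{proof}

\begin{proposition}\label{nov}
There is a comparative probability that no content represents. There is also a Savage preference with three prizes that has no expected utility representation. So variety cannot be dropped from Theorem \ref{comp} or Theorem \ref{savage}.
\end{proposition}

\begin{proof}
Let $\Sigma$ consist of two copies of $[0,4)$. For $s,t\in[0,4]$, let the proposition $(s,t)$ consist of $[0,s)$ in the first copy and $[0,t)$ in the second. Order propositions by $s+t+\min(s,t)$.

To check (Q2), let $a\cap c=b\cap c$. If $a$ and $b$ differ in both coordinates, then $c\subseteq a\cap b$ and there is nothing to prove. Otherwise one contains the other, and (Q2) follows from strict monotonicity. The slopes of the ordering function lie between $1$ and $2$ in each coordinate, which gives (Q4) and (Q5).

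A representing content would be finite on each copy, by (F). Since $(s,0)\sim(0,s)$, it would assign the value $\alpha(s)+\alpha(t)$ to $(s,t)$, for a single function $\alpha$ with $\alpha(0)=0$. The indifferences $(1,1)\sim(3,0)$, $(2,1)\sim(4,0)$ and $(2,2)\sim(4,1)$ then yield $\alpha(3)=2\alpha(1)=\alpha(2)$. This contradicts $(3,0)\succ(2,0)$.

For the second claim, let $\Sigma=[0,4)$, with the intervals $[0,s)$ as propositions. An act with prizes among $x_0<x_1<x_2$ is a pair $(s,t)$ with $s\ge t$, where $\{f\ge x_1\}=[0,s)$ and $\{f\ge x_2\}=[0,t)$. Order acts by $s+t+\max(0,t-2)$. Axiom (P4) holds because bets on larger propositions are always strictly better. The other axioms are verified as above, using the acts $f_\chi h$ to pass continuously from $h$ to $f\ge h$.

An expected utility representation would order acts by $p(s)+\kappa p(t)$ for some $\kappa>0$, where $p(s)$ is the probability of $[0,s)$. Put $\delta_i=p(i+1)-p(i)$. From $(i,1)\sim(i+1,0)$ for $i=1,2$ we get $\delta_1=\kappa\delta_0=\delta_2$. But $(3,2)\sim(4,1)$ and $(3,3)\succ(4,2)$ give $\kappa\delta_1=\delta_3<\kappa\delta_2$.
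\end{proof}

\section{Conditioning}\label{cond}

Savage conditions a preference on an event by making two acts agree outside it. In our setting, there are two ways to make acts agree. One can award the worst prize wherever $\f$ is unsupported, or the best prize wherever it is supported. These correspond to the positive and negative Bayesian updates of \citet{KMR}:
\[p^{\f,pos}(\p)=\frac{p(\p\wedge\f)}{p(\f)},\qquad p^{\f,neg}(\p)=\frac{p(\p)-p(\p\wedge\f)}{1-p(\f)}.\]

\begin{fact}
Let $\succeq$ be represented by $E_{p,w}$, and let $f$ and $g$ have prizes among $x_0<\dots<x_k$.\\
$i)$ If $p(\f)>0$, then $f_\f x_0\succeq g_\f x_0$ iff $E_{p^{\f,pos},w}(f)\ge E_{p^{\f,pos},w}(g)$.\\
$ii)$ If $p(\f)<1$, then $(x_k)_\f f\succeq(x_k)_\f g$ iff $E_{p^{\f,neg},w}(f)\ge E_{p^{\f,neg},w}(g)$.
\end{fact}

\begin{proof}
Let $|\p_j|=\{f\ge x_j\}$ for $j\ge1$. The corresponding propositions for $f_\f x_0$ and $(x_k)_\f f$ are $|\p_j\wedge\f|$ and $|\p_j\vee\f|$. Their probabilities are $p(\f)\,p^{\f,pos}(\p_j)$ and, by (A3), $p(\f)+(1-p(\f))\,p^{\f,neg}(\p_j)$. The same holds for $g$. Now substitute into the definition of expected utility.
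\end{proof}

\section{Conclusions}

We have derived non-standard probabilities and utilities from preferences over acts that can be written down in BD. Given three prizes and variety, lattice versions of Savage's postulates imply the additivity rule (A3) and fix all four-valued probabilities. In the setting of Corollary \ref{can} they also fix a classical measure on the four-valued states. That such a measure exists is thus a consequence of the agent's preferences, although she cannot bet on the absence of support.

The resulting agent can behave in ways usually associated with ambiguity. Since $p(\f)+p(\neg\f)=1+c_\f-u_\f$, she may prefer betting on a fair classical coin both to betting on $\f$ and to betting on $\neg\f$, while obeying the sure-thing principle. Negation played no part in the proofs. They therefore apply equally to strong Kleene logic, the logic of paradox and intuitionistic logic, whose formulas also form distributive lattices.

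Some questions remain. We have treated only acts with finitely many outcomes, and the axioms require infinitely many propositions. Proposition \ref{nov} shows that some condition like variety is needed, but we have not shown that it is the weakest one. The lattice studied by \citet{Segal} violates it and still admits a measure representation under continuity assumptions. It would be good to know exactly on which lattices the sure-thing principle forces additivity.

\end{document}
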